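# Approximating Bayesian Network Classifiers under Every Distribution: Circuits, Decision Diagrams and Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known polynomial-size OBDD approximations of Bayesian network classifiers are built for an input distribution of a restricted form. We study approximation under arbitrary distributions. A classifier of tree-width $k$, with observed binary features and non-zero probabilities, can be compiled into a decomposable sum-product circuit that is within $\varepsilon$ of the classifier on every input. The algorithm is deterministic, and its running time is $2^{O(k)}$ times a polynomial in the input size and $1/\varepsilon$. Boolean approximations by d-DNNF are obtained with quasi-polynomial overhead.

We prove three lower bounds, each for a suitable distribution. First, OBDDs and decision-DNNFs need size $2^{\Omega(n)}$ to approximate some Naive Bayes classifier. Second, on every network structure of bounded in-degree the exponential dependence on tree-width is necessary. Thus a class of such structures admits polynomial-size sum-product approximations under all distributions exactly when its tree-width is logarithmic. Third, one hidden binary variable can force size $2^{\Omega(n)}$, even at tree-width one.

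## 1 Introduction

A classifier is compiled into a tractable representation so that other programs can reason about it. Chan and Darwiche [5] proposed Ordered Binary Decision Diagrams (OBDD) as the target for Bayesian network classifiers. Exact compilation has exponential cost already for Naive Bayes [19], which leads to the study of approximation.

Chubarian and Turán [7] gave an approximation scheme for Tree Augmented Naive Bayes classifiers (TAN). In [8] they extended it to tree-width $k$, with size polynomial in $n^k$. Their construction is guided by the distribution under which error is measured. This distribution must have a small-width description in the variable order of the OBDD, at least approximately. The distribution generated by the classifier itself has such a description.

The inputs that a classifier receives need not follow that distribution. Naive Bayes is routinely used on data that violate its independence assumptions, and the inputs of a component may be produced by other components. A query may also condition on rare evidence, about which an average-case guarantee says little. We therefore ask: *which classifiers have small tractable approximations under every distribution, and in which languages?*

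We use *sum-product circuits*, that is, decomposable arithmetic circuits with non-negative constants and with output in $[0,1]$. Their Boolean special case is the language d-DNNF, which contains sentential decision diagrams (SDD), decision-DNNF and OBDD. The error of a circuit $F$ for a classifier $f$ under a distribution $D$ is $\mathbb E_D|F-f|$. All variables are binary, and all features are observed unless stated otherwise.

**Theorem 1.1.** *Let $N$ be a Bayesian network classifier with $n\ge2$ features, tree-width $k$ and non-zero $d$-bit probabilities, and let $0<\varepsilon<1$.*

*a) A deterministic algorithm constructs, in time $2^{O(k)}\mathrm{poly}(n,d,1/\varepsilon)$, a structured sum-product circuit $F$ such that $|F(x)-f_N(x)|\le\varepsilon$ for every $x$.*

*b) A randomized algorithm constructs, in time $2^{O(k)}(nd/\varepsilon)^{O(\log nd)}$, a structured d-DNNF $F$ such that $\Pr[F(x)\ne f_N(x)]\le\varepsilon$ for every $x$. If $2^{O(k)}$ is replaced by $n^{O(k)}$, then $F$ can be an SDD, not necessarily compressed.*

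Neither algorithm is given a distribution. In part b) the expected error is at most $\varepsilon$ under each distribution. In part a) one circuit serves all distributions at once. For example, one pass over this circuit gives the acceptance probability within $\varepsilon$ under any product distribution and any evidence, however unlikely the evidence is.

It is necessary to go beyond OBDD, and even beyond decision-DNNF. In the following statements $c>0$ is an absolute constant and $0<\gamma\le1/2$.

**Theorem 1.2.** *For every large $n$ there are a Naive Bayes classifier with $n$ features and non-zero $O(n\log n)$-bit probabilities, and a distribution $D$, such that every decision-DNNF with error at most $1/2-\gamma$ under $D$ has size at least $e^{c\gamma n-1}$. In particular, this holds for OBDD in every variable order.*

The dependence on tree-width is necessary for each individual structure of bounded in-degree.

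**Theorem 1.3.** *Let $G$ be any DAG with $n$ vertices, in-degree at most $\Delta$ and tree-width $k\ge1$. For every $\gamma$ there are a classifier on $G$ with non-zero $O(\log n)$-bit probabilities, and a distribution $D$, such that every sum-product circuit with error at most $1/2-\gamma$ under $D$ has size at least*
$$\frac{\gamma}{4\Delta n}\,e^{c\gamma^2k/\Delta^2}.$$

Theorems 1.1 and 1.3 immediately give a characterization.

**Corollary 1.4.** *Let $\mathcal G$ be a class of DAGs of bounded in-degree, and consider the classifiers on $\mathcal G$ with non-zero $d$-bit probabilities. The following are equivalent.*

*a) For every classifier and every distribution there is a sum-product circuit of size $\mathrm{poly}(n,d)$ with error at most $1/3$.*

*b) For every classifier and every $\varepsilon$, a sum-product circuit with error at most $\varepsilon$ on every input can be constructed in time $\mathrm{poly}(n,d,1/\varepsilon)$.*

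*c) The $n$-vertex members of $\mathcal G$ have tree-width $O(\log n)$.*

Finally, Theorem 1.1 fails if a single variable is unobserved.

**Theorem 1.5.** *For every large $n$ there are a TAN with non-zero $O(n)$-bit probabilities, whose tree is a star with a hidden center and $n$ observed leaves, and a distribution $D$ on the leaves, such that every sum-product circuit of size at most $2^{cn}$ has error at least $1/2-2^{-cn}$ under $D$.*

Our upper bounds have additive error, so they do not replace the multiplicative guarantees of [7, 8] for the classifier's own distribution. We do not know whether the quasi-polynomial factor in Theorem 1.1 b) can be made polynomial. The lower bounds do not cover non-deterministic DNNF. The classifiers in Theorems 1.2 and 1.5 are obtained by a probabilistic argument.

Section 2 reviews related work, and Sections 3–4 contain definitions and the threshold representation of classifiers. Section 5 constructs exact circuits for modular sums. Section 6 uses them to prove Theorem 1.1, and extends part a) to networks of threshold units. Section 7 decomposes circuits into products. The three lower bounds are proved in Sections 8–10.

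## 2 Related work

The schemes of [7, 8] build on the knapsack counting algorithm of Gopalan *et al.* [15], and are discussed further in [6]. Exact compilation of classifiers has recently been studied by Zhang and Darwiche [30]. The target languages are described in [10, 11].

De Colnet [12] proved an exponential DNNF lower bound for the exact representation of linear threshold functions. Amarilli *et al.* [1] proved tree-width lower bounds for the exact compilation of monotone formulas. Lower bounds for approximation were given by Bollig, Sauerhoff and Wegener [3] for OBDD and by de Colnet and Mengel [13] for d-DNNF. The latter paper asks for further classes of learned models that can be compiled approximately. The decomposition in Section 7 is a version of those in [4, 21].

The arithmetic in Theorem 1.1 comes from threshold circuit complexity. Goldmann, Håstad and Razborov [14] and Hofmeister [18] simulate large weights by computing modulo small primes. Hansen and Podolskii [16] write a threshold function as a disjoint union of equations. Binary search with randomized tests is used in the protocols of Nisan [25] and Viola [29]. We combine these ideas with dynamic programming on a tree-decomposition. The passage from disjoint OBDDs to an SDD is a simple case of a simulation by Bollig and Buttkus [2].

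The lower bounds have predecessors for a fixed partition of the variables. For Theorem 1.2 this is the one-way communication bound for Greater-Than [22]. The Hilbert kernel also appears in work on the discrepancy of that function [28]. Theorem 1.3 uses the generalized discrepancy method, which goes back to Klauck [20]. The function in Theorem 1.5 is modeled on the example of Hatami, Hosseini and Lovett [17] separating sign-rank from discrepancy. In our setting the function must be a classifier of the prescribed structure, and one distribution must be hard for all the partitions that a circuit can use.

## 3 Preliminaries

We write $\mathbf 1[\cdot]$ for an indicator, $\mathrm e(y)=e^{2\pi iy}$, and $\|y\|$ for the distance from a real number $y$ to the nearest integer. Expectations and probabilities over $x\in\{0,1\}^n$ are uniform unless a distribution is indicated.

**Bayesian network classifiers**

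Let $G$ be a DAG on $[n]$, and let $\Pi_i$ be the set of parents of $i$. The *family* of $i$ is $\{i\}\cup\Pi_i$. A classifier $N$ on $G$ has features $X_1,\dots,X_n$ and a class variable $C$, which is an additional parent of each feature. Its joint distribution is
$$P_N(x,C)=P_N(C)\prod_{i=1}^nP_N(x_i\mid x_{\Pi_i},C),$$
and it computes $f_N(x)=\mathbf 1[P_N(x,1)\ge P_N(x,0)]$. A hidden feature is summed out before this comparison. A $d$-bit probability is a multiple of $2^{-d}$. For Naive Bayes $G$ has no edges, and for a TAN it has in-degree at most one.

The *moral graph* of $G$ makes each family a clique. The tree-width of $G$, and of $N$, is that of the moral graph. The *skeleton* of $G$ is obtained by ignoring edge directions.

A tree-decomposition of width $O(k)$ can be found in time $2^{O(k)}\mathrm{poly}(n)$ and made *nice* [9]. In a nice decomposition the root and the leaves have empty bags. Every non-leaf node introduces a vertex, forgets a vertex, or joins two children with the same bag. Each vertex is forgotten exactly once.

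**Circuits**

A *sum-product circuit* is a DAG whose leaves are literals $x_i$, $1-x_i$ or non-negative constants, and whose other gates are sums and binary products. Let $\mathrm{var}(v)$ be the set of variables below gate $v$. The two children of a product must have disjoint variable sets. The output must lie in $[0,1]$ on all Boolean inputs. The *size* is the number of gates and edges. The circuit is *structured* if its products split the variables according to one binary tree on the variables, called a *vtree*.

A *d-DNNF* is a sum-product circuit whose gates take only the values 0 and 1. Its sums are thus disjoint disjunctions. In a *decision-DNNF* every sum has the form $(1-x_i)F_0+x_iF_1$. Decision trees, OBDDs and free BDDs are special cases.

We need two facts about SDDs [10]. An OBDD is an SDD for a right-linear vtree. Further, $\sum_j F_jF'_j$ is an SDD if the $F_j$ and $F'_j$ are SDDs for the left and right subtrees of the vtree, and the $F_j$ define a partition of the assignments to the left variables.

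Write $\mathrm{err}_D(F)=\mathbb E_D|F-f|$. Suppose that $\psi(x)(2f(x)-1)\ge0$ for all $x$, and that $D(x)$ is proportional to $|\psi(x)|$. Then
$$1-2\,\mathrm{err}_D(F)=\frac{\mathbb E[(2F-1)\psi]}{\mathbb E|\psi|}.\tag{1}$$

## 4 Threshold representation of classifiers

The first proposition is the usual logarithmic representation, as in [7].

**Proposition 4.1.** *If $N$ has non-zero $d$-bit probabilities, then $f_N=\mathbf 1[\sum_{i=1}^nq_i\ge0]$, where $q_i$ depends only on the family of $i$ and takes integer values of $O(nd)$ bits. The tables of the $q_i$ can be computed in polynomial time.*

*Proof.* The log-odds are $\sum_i\ell_i$, where $\ell_i$ is the log-ratio of the two conditional probabilities of $x_i$, and the prior is included in $\ell_1$. The odds are a ratio of positive integers bounded by $2^{d(n+1)}$. Hence negative log-odds are at most $-2^{-d(n+1)}$. Put $\Lambda=4n2^{d(n+1)}$ and compute integers $q_i\in[\Lambda\ell_i,\Lambda\ell_i+2]$. If $f_N(x)=1$, their sum is non-negative. Otherwise it is at most $-4n+2n$. □

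The lower bounds need a partial converse.

**Proposition 4.2.** *Let $g(x)=\varphi_0+\sum_i(2x_i-1)\varphi_i(x_{\Pi_i})$, where $|\varphi_i|\le1$ for $0\le i\le n$. If $|g(x)|\ge2^{-b}$ for all $x$, then $\mathbf 1[g\ge0]$ is a classifier on $G$ with non-zero $O(b+\log n)$-bit probabilities.*

*Proof.* Let $\sigma(y)=1/(1+e^{-y})$. Give class 1 the prior $\sigma(\varphi_0)$. Let $X_i=1$ have conditional probability $\sigma(\varphi_i)$ in class 1 and $\sigma(-\varphi_i)$ in class 0. As $\sigma(y)/\sigma(-y)=e^y$, the log-odds equal $g$. All probabilities lie in $[1/4,3/4]$, so rounding them to $b+\log n+O(1)$ bits changes the log-odds by less than $2^{-b}$. □

## 5 Exact circuits for modular sums

**Lemma 5.1.** *Suppose a nice tree-decomposition of width $k$ on $n$ variables is given. Let $\Gamma$ be a finite abelian group and $Y\subseteq\Gamma$. Let $\phi_1,\dots,\phi_m$ be $\Gamma$-valued functions, each depending only on the variables of some bag. Then $\mathbf 1[\sum_i\phi_i\in Y]$ has*

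*a) a structured d-DNNF of size $2^k|\Gamma|^2\mathrm{poly}(n)$,*

*b) an OBDD of width $n^{O(k+1)}|\Gamma|$.*

*The vtree and the variable order depend only on the decomposition. Both constructions take time polynomial in $m$ and the stated bounds.*

*Proof.* Constant summands are absorbed into $Y$. Charge each other summand to the lowest node that forgets one of its variables. The bag of the child of that node contains all variables of the summand.

For a node $\tau$, an assignment $a$ to its bag and $z\in\Gamma$, we construct a gate $F_{\tau,a,z}$ on the variables forgotten at or below $\tau$. It indicates that the summands charged at or below $\tau$ add up to $z$.

At a leaf the gate is the constant $\mathbf 1[z=0]$. At an introduce node it is the corresponding gate of the child. If $\tau$ forgets $x_i$ and has child $\tau'$, then
$$F_{\tau,a,z}=\sum_{b\in\{0,1\}}\mathbf 1[x_i=b]\,F_{\tau',(a,b),\,z-\phi(a,b)},$$
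where $\phi$ is the sum of the summands charged to $\tau$. If $\tau$ joins $\tau_1$ and $\tau_2$, then
$$F_{\tau,a,z}=\sum_{z'\in\Gamma}F_{\tau_1,a,z'}\,F_{\tau_2,a,z-z'}.$$
The output is the sum of the root gates with $z\in Y$. All sums are disjoint, and all products split the variables as the decomposition does. This proves a).

For b), consider the graph in which every bag is a clique. List first a bag whose removal leaves components with at most half of the vertices, and then list the components recursively. At any point in this order, the variables already read that have an unread neighbor belong to $O(\log n)$ bags. The OBDD stores their values, together with the sum of the summands whose variables have all been read. □

## 6 Proof of Theorem 1.1

Start from Proposition 4.1. Add 1 to $q_1$ and append the constant summand $-1$. Then $f=f_N=\mathbf 1[\sum_{i=1}^mq_i\ge0]$, where $m=n+1$ and $|q_i|<2^J$ for some $J=O(nd)$. For $0\le j\le J$ put
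$$q^{(j)}=\sum_{i=1}^m\lfloor q_i/2^j\rfloor .$$
For $j<J$ we have
$$2q^{(j+1)}\le q^{(j)}\le2q^{(j+1)}+m.\tag{2}$$
Let $I_0=\{-m,\dots,-1\}$ and $I_1=\{0,\dots,m-1\}$, and define the tests $T_{j,b}=\mathbf 1[q^{(j)}\in I_b]$.

**Lemma 6.1.** *For every $x$ there is $j_0\in\{0,\dots,J\}$ such that $T_{j,0}(x)=1$ exactly for $j\ge j_0$. Moreover, $f(x)=1$ iff $j_0\ge1$ and $T_{j_0-1,1}(x)=1$. Consequently*
$$f=\sum_{j=1}^JT_{j,0}\,T_{j-1,1}.\tag{3}$$

*Proof.* Every summand of $q^{(J)}$ is $0$ or $-1$, and the last one is $-1$. So $T_{J,0}=1$. By (2), $q^{(j+1)}\ge0$ implies $q^{(j)}\ge0$, and $q^{(j+1)}<-m$ implies $q^{(j)}<-m$. Thus, once the sequence $q^{(J)},q^{(J-1)},\dots$ leaves $I_0$, it stays on the same side of $I_0$. This gives $j_0$.

If $j_0=0$, then $q^{(0)}<0$. Otherwise $q^{(0)}\ge0$ iff $q^{(j_0-1)}\ge0$, and $q^{(j_0-1)}\le m-2$ by (2). Only the term $j=j_0$ in (3) can be non-zero. □

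For a prime $p$, let $T^p_{j,b}$ indicate that $q^{(j)}$ is congruent modulo $p$ to an element of $I_b$. Then $T^p_{j,b}\ge T_{j,b}$. Call $p$ *bad for $x$* if one of these inequalities is strict at $x$. A bad prime divides one of at most $2m(J+1)$ non-zero integers of absolute value at most $m2^{J+1}$. Hence at most
$$R_0=2m(J+1)(J+1+\lceil\log_2m\rceil)$$
primes are bad for $x$. Let $\mathcal P$ consist of the first $R=\lceil JR_0/\varepsilon\rceil$ primes. They are all bounded by $\mathrm{poly}(n,d,1/\varepsilon)$.

**Description of the sum-product circuit**

Put
$$\widetilde F=\frac1R\sum_{p\in\mathcal P}\sum_{j=1}^JT^p_{j,0}\,T^p_{j-1,1}.\tag{4}$$
By (3), the inner sum lies between $f(x)$ and $J$, and it equals $f(x)$ unless $p$ is bad for $x$. Therefore
$$f\le\widetilde F\le f+\varepsilon.\tag{5}$$
So $F=\widetilde F/(1+\varepsilon)$ has values in $[0,1]$ and $|F-f|\le\varepsilon$. Each term of (4) is computed by Lemma 5.1 a) with $\Gamma=\mathbb Z_p^2$, always with the same vtree. This proves part a).

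**Description of the d-DNNF**

Choose $p\in\mathcal P$ uniformly. Consider the decision tree that finds $j_0$ by binary search with the tests $T^p_{j,0}$. It outputs 0 if it finds $j_0=0$, and otherwise it outputs the result of the test $T^p_{j_0-1,1}$. The tree has $O(J)$ leaves and depth $h=O(\log J)$. It is correct on $x$ unless $p$ is bad for $x$, which has probability at most $\varepsilon$.

Whether or not the tests are correct, every input reaches exactly one leaf. Reaching a given leaf is a condition on a sum with values in $\mathbb Z_p^h$. Apply Lemma 5.1 a) to each accepting leaf and add the results. This gives a structured d-DNNF of size $2^{O(k)}p^{2h}\mathrm{poly}(n,d)$, as required.

**Description of the SDD**

Number the variables in the order of Lemma 5.1 b). For leaves $\lambda_0,\lambda_1$ of the decision tree, consider the set of $x'\in\{0,1\}^{n-1}$ such that $(x',0)$ reaches $\lambda_0$ and $(x',1)$ reaches $\lambda_1$. The product construction gives an OBDD of width $n^{O(k+1)}p^{2h}$ for this set.

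The non-empty sets of this kind partition $\{0,1\}^{n-1}$. On each of them the output of the tree is $0$, $1$, $x_n$ or $1-x_n$. We thus have an SDD for the vtree whose left subtree is right-linear on $x_1,\dots,x_{n-1}$ and whose right subtree is $x_n$. This completes the proof of Theorem 1.1. □

**Networks of threshold units**

Since (5) holds on every input, it can be applied when the inputs of one unit are the outputs of others. A *threshold network* is a DAG with Boolean inputs and linear threshold units, one of which is the output. Its depth and fan-in are unrestricted.

**Theorem 6.2.** *Let $f$ be computed by a threshold network with $n$ vertices, including the inputs, and with $d$-bit integer weights and thresholds. Suppose its underlying undirected graph has tree-width $k\ge1$. For $0<\varepsilon<1$, a sum-product circuit within $\varepsilon$ of $f$ on every input can be constructed in time $(nd/\varepsilon)^{O(k)}$.*

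*Proof.* For a unit $g$ and a bit $b$, the statement that $g$ outputs $b$ is a threshold condition on the values of its predecessors. Let $\widetilde F_{g,b}$ be its approximation (4) with error $\eta=\varepsilon/(4n)$, using a common $R$. Give an assignment $y$ to the units the weight $\prod_g\widetilde F_{g,y_g}(x,y)$.

By (5), the correct assignment has weight at least 1. Summing out the units in reverse topological order shows that the total weight is at most $(1+2\eta)^n\le1+\varepsilon$. So the total weight of the assignments with output 1 lies in $[f(x),f(x)+\varepsilon]$. It remains to compute this quantity and divide by $1+\varepsilon$.

Expand each factor by (4), so that every unit receives a label $(y_g,p,j)$. Use the recursion of Lemma 5.1 a), indexing a gate by the bits of the inputs in the bag, the labels of the units in the bag, and two residues for each of these units. The residues record the contributions to $q^{(j)}$ and $q^{(j-1)}$ of the incoming wires processed below the node. A wire is processed when the first of its ends is forgotten.

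When a unit is forgotten, we sum with weight $1/R$ over those labels and residues that pass its two tests, including its constant summands. For the output unit we also require $y_g=1$. Inputs and joins are treated as before. There are $(nd/\varepsilon)^{O(k)}$ indices at each node. □

## 7 Decomposition into products

Let $Z\subseteq[n]$ with $|Z|\ge2$. A partition $(A,B)$ of $[n]$ is *$Z$-balanced* if each part contains at least $|Z|/3$ elements of $Z$. A *$Z$-balanced product* is a function $a(x_A)b(x_B)$ for such a partition, where $a$ and $b$ have values in $[0,1]$. For $Z=[n]$ we simply say *balanced*.

**Lemma 7.1.**

*a) A sum-product circuit of size $s$ is a sum of at most $s$ $Z$-balanced products.*

*b) For $n\ge3$, a decision-DNNF of size $s$ is a sum of at most $s$ balanced products $a_jb_j$ with $\sum_j\mathbb E\,a_j\le1$.*

*The partition may differ from one product to another.*

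*Proof.* Call a gate $v$ *heavy* if $|\mathrm{var}(v)\cap Z|>2|Z|/3$, and *light* otherwise. If the output is light, take $a=1$ and $b=F$. Here $B$ is the variable set of the output, enlarged if necessary to contain $\lceil|Z|/3\rceil$ elements of $Z$.

Suppose the output is heavy. A product has at most one heavy child. Give each path from the output to a heavy gate $v$ a weight, namely the product of the off-path children of the product gates preceding $v$. Let $w_v$ be the sum of these weights. It depends only on variables outside $\mathrm{var}(v)$. Expanding the heavy gates writes $F$ as a sum of at most $s$ terms of two kinds.

- A term $w_vu$, where $u$ is a light child of a heavy sum $v$. Take $a=w_v$, $b=u$ and $B=\mathrm{var}(u)$. If necessary, enlarge $B$ within $\mathrm{var}(v)$ to contain $\lceil|Z|/3\rceil$ elements of $Z$.
- A term $w_vuu'$, where $v=uu'$ is heavy and both children are light. Let $u$ contain at least as many variables of $Z$ as $u'$. Take $a=w_vu'$, $b=u$ and $B=\mathrm{var}(u)$.

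In both cases the partition is $Z$-balanced. Each term is non-negative and at most $F\le1$, so $(\max a)(\max b)\le1$. Rescaling proves a).

For b), regard $(1-x_i)F_0+x_iF_1$ as one sum gate with children $F_0,F_1$ and edge weights $1-x_i$, $x_i$. Include the edge weights in the path weights and in $a$. When $B$ has to be enlarged, do so within $\mathrm{var}(v)\setminus\{x_i\}$. This is possible because $|\mathrm{var}(v)|-1>n/3$.

On a given input, exactly one edge of each decision gate has non-zero weight. Hence at most one path to a term has non-zero weight, and that weight is 1. No rescaling is needed, and $\sum_ja_j(x)\le1$ for every $x$. □

## 8 Proof of Theorem 1.2

The classifier has random weights. The distribution gives an input a mass roughly inversely proportional to its distance from the threshold. Correlation with the classifier then becomes a Hilbert transform.

For weights $w_1,\dots,w_n$, write $S_A=\sum_{i\in A}w_ix_i$ and $S=S_{[n]}$. We use the Cauchy density
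$$P_\delta(y)=\frac{\delta}{\pi(y^2+\delta^2)}=\int_{\mathbb R}e^{-2\pi\delta|\theta|}\,\mathrm e(\theta y)\,d\theta .$$

**Lemma 8.1.** *There is a constant $c_0>0$ with the following property. Let $n$ be large, $M=2^{\lfloor c_0n\rfloor}$ and $\delta=M^{-4}$. There are $w_1,\dots,w_n\in[1,2]$ and $\rho=O(1/\sqrt n)$ such that*
$$\mathbb E\,P_\delta(y-S_A)\le\rho$$
*for all real $y$ and all $A$ with $|A|\ge n/3$. In particular, $S_A$ lies in any given interval of length $2\delta$ with probability at most $2\pi\delta\rho$.*

*Proof.* Put $\kappa=2^{-12}/20$. Choose $c_0<1/8$ so small that $(\cos\pi\kappa)^{1/6}\le2^{-8c_0}$. Take the $w_i$ independently and uniformly from $[1,2]$.

For a fixed $\theta\ge1/4$, the event $\|\theta w_i\|\le2\kappa$ has probability at most $4\kappa(1+1/\theta)\le20\kappa$. The probability that it occurs for at least $n/6$ indices is at most $2^n(20\kappa)^{n/6}=2^{-n}$. A net of spacing $\kappa/2$ in $[1/4,\delta^{-2}]$ has fewer than $2^n$ points. Hence the weights can be fixed so that, for every $\theta$ in this interval, fewer than $n/6$ indices have $\|\theta w_i\|\le\kappa$.

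Now
$$\mathbb E\,P_\delta(y-S_A)\le\int_{\mathbb R}e^{-2\pi\delta|\theta|}\prod_{i\in A}|\cos\pi\theta w_i|\,d\theta .$$
For $|\theta|\le1/4$ the product is at most $e^{-\theta^2n/3}$, which contributes $O(1/\sqrt n)$. For $1/4\le|\theta|\le\delta^{-2}$ it is at most $(\cos\pi\kappa)^{n/6}\le\delta^2$, which contributes at most $\delta$. The remaining range contributes at most $e^{-2\pi/\delta}/(\pi\delta)$.

The last assertion follows because $P_\delta\ge1/(2\pi\delta)$ on $[-\delta,\delta]$. □

Fix these weights and put
$$K(y)=\frac{y}{y^2+4\delta^2}.$$
Let $\mathcal H$ be the Hilbert transform on $\mathbb R$. We use two classical facts. First, $\mathcal HP_\delta(y)=y/(\pi(y^2+\delta^2))$, and therefore $K=\pi\,P_\delta*\mathcal HP_\delta$. Second, for $r\ge2$ and $r'=r/(r-1)$, the norm of $\mathcal H$ on $L^{r'}(\mathbb R)$ is $\cot(\pi/2r)\le r$ [26].

**Lemma 8.2.** *Let $ab$ be a balanced product and $\alpha=\mathbb E\,a$. For every real $t$ and every $r\ge2$,*
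$$|\mathbb E[ab\,K(S-t)]|\le\pi r\rho\,\alpha^{1-1/r}.$$

*Proof.* Define
$$u(y)=\mathbb E[a(x_A)P_\delta(y-S_A)],\qquad v(y)=\mathbb E\,P_\delta(t-y-S_B).$$
By Lemma 8.1 both functions have values in $[0,\rho]$. Their integrals are $\alpha$ and $1$. Since $K$ is odd, for fixed $x_B$ we have
$$\mathbb E_{x_A}[a\,K(S-t)]=-\pi\,(P_\delta*\mathcal Hu)(t-S_B).$$
Take absolute values, average over $x_B$ and apply Hölder's inequality:
$$|\mathbb E[ab\,K(S-t)]|\le\pi\int v\,|\mathcal Hu|\le\pi r\,\|v\|_r\|u\|_{r'}.$$
Finally, $\|v\|_r\le\rho^{1-1/r}$ and $\|u\|_{r'}\le\rho^{1/r}\alpha^{1-1/r}$. □

**Lemma 8.3.** *There is a $t$ with $\mathbb E|K(S-t)|=\Omega(\sqrt n)$.*

*Proof.* Let $S'$ be an independent copy of $S$, and let $Y=|S-S'|$. The variance of $S$ is at most $n$, so an interval of length $4\sqrt n$ contains $S$ with probability at least $3/4$. For $0<h\le1$, divide this interval into at most $5\sqrt n/h$ parts of length at most $h$. By the Cauchy–Schwarz inequality,
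$$\Pr[Y\le h]\ge\frac9{16}\cdot\frac h{5\sqrt n}\ge\frac h{9\sqrt n}.$$
Lemma 8.1 gives $\Pr[Y<2\delta]\le4\pi\delta\rho$. As $K(y)\ge1/(2y)$ for $y\ge2\delta$,
$$2\,\mathbb E\,K(Y)\ge\int_{2\delta}^1\frac{\Pr[2\delta\le Y\le h]}{h^2}\,dh\ge\frac{\ln(1/(2\delta))}{9\sqrt n}-2\pi\rho=\Omega(\sqrt n).$$
Some value $t$ of $S'$ attains this average. □

**Description of the classifier and of $D$**

Take $t$ from Lemma 8.3. Let $f=\mathbf 1[S\ge t]$, and let $D(x)$ be proportional to $|K(S(x)-t)|$. Every linear threshold function has a representation with integer weights and a half-integer threshold of magnitude $2^{O(n\log n)}$ [24]. After scaling, Proposition 4.2 makes $f$ a Naive Bayes classifier with $O(n\log n)$-bit probabilities.

Let $F$ be a decision-DNNF of size $s$. Apply Lemma 7.1 b), and put $\alpha_j=\mathbb E\,a_j$ and $r=2+\ln s$. By concavity, $\sum_j\alpha_j^{1-1/r}\le s^{1/r}\le e$. Lemma 8.2 now gives
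$$|\mathbb E[F\,K(S-t)]|\le\pi e\rho\,(2+\ln s).$$
Applied to the constant 1, it gives $|\mathbb E\,K(S-t)|\le2\pi\rho$. By (1), Lemma 8.3 and $\rho=O(1/\sqrt n)$,
$$1-2\,\mathrm{err}_D(F)\le O\!\left(\frac{1+\ln s}{n}\right).$$
If the left side is at least $2\gamma$, then $1+\ln s\ge c\gamma n$. □

## 9 Proof of Theorem 1.3

Let $H$ be the skeleton of $G$, and let $W\le\Delta n$ be its number of edges. In this section
$$S(x)=\sum_{\{i,j\}\in E(H)}x_ix_j .$$
A matching is *induced* if its endpoints span no other edges.

**Lemma 9.1.** *There is a set $Z$ with $|Z|\ge2$ such that every $Z$-balanced partition is crossed by an induced matching of $H$ with at least $r=k/(30\Delta^2)$ edges.*

*Proof.* Let $k'\ge1$ be the tree-width of the undirected graph $H$. Adding to each bag the parents of its members turns a tree-decomposition of $H$ into one of the moral graph. So $k+1\le(\Delta+1)(k'+1)$.

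A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. By the theorem of Seymour and Thomas [27], $H$ has a bramble whose smallest hitting set $Z$ has at least $k'+1$ elements.

Let $(A,B)$ be $Z$-balanced. Suppose that a set $X$ with $|X|<|Z|/3$ covers all edges between $A$ and $B$. The members of the bramble that avoid $X$ then all lie on one side, say in $A$. Hence $X\cup(Z\cap A)$ is a hitting set smaller than $Z$, a contradiction. By König's theorem there is a crossing matching with $r_0\ge(k'+1)/3$ edges.

Its endpoints span at most $2\Delta r_0$ edges. Say that two matching edges conflict if an edge of $H$ joins them. The conflict graph has average degree at most $4\Delta$. It therefore has an independent set of size at least $r_0/(4\Delta+1)\ge k/(30\Delta^2)$. □

**Lemma 9.2.** *For every sum-product circuit $F$ of size $s$ and every $|\theta|\le1/2$,*
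$$|\mathbb E[F\,\mathrm e(\theta S)]|\le s\,e^{-\theta^2r}.$$

*Proof.* By Lemma 7.1 a) it suffices to consider one $Z$-balanced product $ab$. Take a crossing induced matching with $\ell\ge r$ edges, and fix all variables outside it. Then $S$ is the sum of the $\ell$ matching products and an affine function. The phases coming from the affine function can be absorbed into $a$ and $b$.

The conditional expectation is thus $4^{-\ell}\,\tilde a^{\mathsf T}E_\theta^{\otimes\ell}\,\tilde b$, where $\tilde a$ and $\tilde b$ have Euclidean norm at most $2^{\ell/2}$, and
$$E_\theta=\begin{pmatrix}1&1\\1&\mathrm e(\theta)\end{pmatrix}.$$
The eigenvalues of $E_\theta^*E_\theta$ are $2\pm2\cos\pi\theta$, so $E_\theta$ has norm $2\cos(\pi\theta/2)\le2e^{-\theta^2}$. Hence the conditional expectation has modulus at most $e^{-\theta^2\ell}$. □

We next show that high frequencies are needed to distinguish two consecutive values of $S$. For an integer $z$,
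$$\mathbf 1[z=0]-\mathbf 1[z=-1]=\int_{-1/2}^{1/2}(1-\mathrm e(\theta))\,\mathrm e(\theta z)\,d\theta.\tag{6}$$
Fix a smooth even function $\chi$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $v(y)=\int\chi(\xi)\mathrm e(\xi y)\,d\xi$. Put $c_1=\max(2,\|v'\|_1)$ and $\eta=\gamma/c_1\le1/4$.

Split (6) as $L(z)+U(z)$ by inserting the factors $\chi(\theta/\eta)$ and $1-\chi(\theta/\eta)$. Then $L(z)=\eta\,(v(\eta z)-v(\eta z+\eta))$, so
$$\sum_{z\in\mathbb Z}|L(z)|\le\eta\|v'\|_1\le\gamma.\tag{7}$$
The coefficient of $\mathrm e(\theta z)$ in the integral for $U$ has modulus at most 2, and it vanishes for $|\theta|\le\eta$. By Lemma 9.2, every circuit $F$ of size at most $s$ and every integer $t$ satisfy
$$|\mathbb E[F\,U(S-t)]|\le2s\,e^{-\eta^2r}.\tag{8}$$

**Description of the classifiers and distributions**

For $t=0,\dots,W+1$, let $f_t=\mathbf 1[S\ge t]$. If $n_i$ is the number of children of $i$, then
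$$S=\frac W4+\sum_{i=1}^n(2x_i-1)\Big(\frac{n_i}4+\frac12\sum_{j\in\Pi_i}x_j\Big).$$
Apply Proposition 4.2 to $(S-t+1/2)/n^2$. It shows that $f_t$ is a classifier on $G$ with $O(\log n)$-bit probabilities. Let $D_t$ be uniform on the inputs with $S\in\{t-1,t\}$, if there are any.

Suppose that for each such $t$ some circuit $F_t$ of size at most $s$ has error at most $1/2-\gamma$ for $f_t$ under $D_t$. Put $F_t=0$ for the other $t$. Then
$$\mathbb E\big[(1-F_t)\mathbf 1[S=t]+F_t\,\mathbf 1[S=t-1]\big]\le(1/2-\gamma)\Pr[S\in\{t-1,t\}].$$
Summing over $t$ and using (6)–(8), we obtain
$$2\gamma\le\sum_t\mathbb E\big[F_t\,(L(S-t)+U(S-t))\big]\le\gamma+2(W+2)\,s\,e^{-\eta^2r}.$$
Since $2(W+2)\le4\Delta n$, this gives $s\ge\gamma e^{\eta^2r}/(4\Delta n)$. So one of the pairs $(f_t,D_t)$ satisfies the theorem. □

## 10 Proof of Theorem 1.5

Take $M$, $\delta$ and the weights $w_i$ from Lemma 8.1. Write
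$$\lfloor M^4w_i\rfloor=l_i+M^2u_i+M^3v_i$$
with integers $0\le l_i<M^2$, $0\le u_i<M$ and $0\le v_i\le2M$. Let $L,U,V$ now denote the linear forms with these coefficients. A subscript $A$ restricts a form to the variables in $A$. Put
$$Q=UV+L,\qquad T=4nM .$$
Then $0\le U,V\le T/2$ and $0\le Q\le T^2$.

The triple $(L_A,U_A,V_A)$ determines $\sum_{i\in A}w_ix_i$ up to an interval of length $n\delta$. By Lemma 8.1, for $|A|\ge n/3$ each value of the triple has probability at most
$$\rho'=O(\sqrt n/M^4).\tag{9}$$

Define
$$h(y)=y\left(\frac{\sin(\pi y/2)}{\pi y/2}\right)^4 .$$
Then $yh(y)\ge0$, and $h$ is bounded below by a positive constant on $[1/4,1]$. The function in parentheses has its Fourier transform supported on $[-1/4,1/4]$, so $\hat h$ is supported on $[-1,1]$. Also $|\hat h(\xi)|=O(|\xi|)$, because $h$ is odd and $yh(y)$ is integrable.

**Lemma 10.1.** *For every balanced product $ab$ and every real $t$,*
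$$\big|\mathbb E\big[ab\,h((Q-t)/T)\big]\big|=O(T^2\rho').$$

*Proof.* We use the large sieve inequality [23]: if the points $\theta_y$ are $\sigma$-separated modulo 1, then the matrix with entries $\mathrm e(\theta_yz)$, $0\le z<m$, has squared norm at most $m+1/\sigma$.

For $0<|\theta|\le1/T$, the points $\theta y$ with integer $0\le y\le T/2$ are $|\theta|$-separated. Hence the matrix $(\mathrm e(\theta yz))_{0\le y,z\le T/2}$ has squared norm at most $2/|\theta|$, and its tensor square has norm at most $2/|\theta|$.

Put
$$a_\theta(u,v)=\mathbb E\big[a\,\mathbf 1[U_A=u,\,V_A=v]\,\mathrm e(\theta L_A)\big],$$
and define $b_\theta$ in the same way. Since
$$Q=(U_AV_A+L_A)+(U_BV_B+L_B)+U_AV_B+V_AU_B,$$
the norm bound gives
$$|\mathbb E[ab\,\mathrm e(\theta Q)]|\le\frac2{|\theta|}\,\|a_\theta\|_2\|b_\theta\|_2 .$$
By Parseval's identity and (9), $\int_{-1/2}^{1/2}\|a_\theta\|_2^2\,d\theta\le\rho'$, and likewise for $b$. By Fourier inversion and the Cauchy–Schwarz inequality, the quantity in the lemma is at most
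$$\int_{-1/T}^{1/T}T\,|\hat h(T\theta)|\,\frac2{|\theta|}\,\|a_\theta\|_2\|b_\theta\|_2\,d\theta=O(T^2\rho').\qquad\square$$

**Description of $f$ and $D$**

Some block $\{m,\dots,m+T/2-1\}$ of integers contains $Q$ with probability at least $1/(2T+1)$. Put $t=m-T/2+1/2$. On this block $(Q-t)/T\in[1/4,1]$. Hence $\psi=h((Q-t)/T)$ satisfies $\mathbb E|\psi|=\Omega(1/T)$.

Let $f=\mathbf 1[Q\ge t]$, and let $D$ be proportional to $|\psi|$. For a circuit $F$ of size $s$, equation (1) and Lemmas 7.1 and 10.1 give
$$1-2\,\mathrm{err}_D(F)\le(2s+1)\cdot O(T^3\rho')=O(s\,n^{7/2}/M).$$
This is the required bound for any $c\le c_0/3$ and large $n$.

**Description of the network**

Let the hidden variable $Y$ take the values $\pm1$, and put $\eta=T^{-3}$. Let $P(x,Y,C)$ be proportional to
$$\exp\big(2\eta^2(L-t)+\eta Y(U+V)\big)\ \text{ for }C=1,\qquad\exp\big(\eta Y(U-V)\big)\ \text{ for }C=0 .$$
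The exponents are affine in $x$, so the features are independent given $Y$ and $C$. Thus $P$ is a TAN whose tree is a star with center $Y$.

We have $|\ln\cosh y-y^2/2|\le y^4/12$. After summing out $Y$, the log-odds are therefore
$$2\eta^2(L-t)+\ln\cosh\big(\eta(U+V)\big)-\ln\cosh\big(\eta(U-V)\big)=2\eta^2(Q-t)+O(\eta^2/T^2).$$
As $|Q-t|\ge1/2$, they have the sign of $Q-t$ and absolute value at least $\eta^2/2$. So the network computes $f$.

All exponents above have absolute value at most 1. Hence all entries of the probability tables are bounded away from 0 and 1. Since $\eta=2^{-O(n)}$, the entries can be rounded to $O(n)$ bits without changing the classifier. □
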